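# On Local Tangent Space Alignment, Rough Manifolds and Quadratic Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how smooth a flat manifold must be for Local Tangent Space Alignment (LTSA) to unfold it. An isometric embedding needs only one derivative, while existing analyses of LTSA assume at least two. We show that LTSA recovers the isometric coordinates of every $C^{1,\alpha}$ embedding if and only if $\alpha>1/2$. At the critical regularity we identify the limit. The usual second-order penalty acquires a first-order term, as if a plate had been put under tension. This term vanishes exactly when the derivative of the embedding has zero quadratic variation. For a Swiss roll whose direction is perturbed by Brownian motion, the tension is a deterministic positive constant. On slightly rougher rolls, LTSA loses the rolled coordinate completely, while Laplacian Eigenmaps is unaffected. All results concern noiseless point clouds, with tangent spaces estimated by local PCA.

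## 1. Introduction

A basic problem in nonlinear dimensionality reduction is to recover coordinates from data on a sheet that has been bent without stretching. Ting & Jordan (2018) compare local spectral methods for this problem by viewing each as the bias of a linear smoother. They conclude that LTSA (Zhang & Zha, 2004) is the best of the classical methods when a global isometric chart exists. Its penalty has second order and vanishes on the coordinates. The penalty of Laplacian Eigenmaps has first order and does not.

This comparison treats the local PCA coordinates as normal coordinates, and leaves their estimation error for further work. The hypothesis that an isometric chart exists, however, makes sense for any $C^1$ manifold. How smooth must a Swiss roll be for the conclusion to hold, and what does LTSA compute on a rougher one? Table 1 gives our answer.

| Embedding | Limit penalty | Coordinates |
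|---|---|---|
| $C^{1,\alpha}$, $\alpha>1/2$ | second order | recovered, error $O(h^{2\alpha-1})$ |
| Critical, zero quadratic variation | second order | recovered |
| Any other critical embedding | tension along some bandwidths | not all in the null space |
| Brownian roll; Weierstrass roll, $\alpha=1/2$ | positive tension in $x_1$ | $x_1$ in no finite span of eigenfunctions |
| Weierstrass roll, $1/3<\alpha<1/2$ | infinite unless $\partial_1f=0$ | $x_1$ is lost |

*Table 1. Behavior of LTSA as the bandwidth $h\to0$. Every manifold listed is exactly isometric to a Euclidean domain.*

The closest earlier guarantees that we know are the error analysis of Zhang & Zha (2004) and the perturbation bounds of Smith et al. (2008). Both concern smooth manifolds. Goldberg et al. (2008) show that normalization can collapse the embedding of an elongated manifold. The collapse found here occurs at every aspect ratio and with shrinking neighborhoods.

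The exponent $1/2$ has a precedent in geometry. De Lellis & Inauen (2020) show that it is critical for a $C^{1,\alpha}$ isometric embedding to induce the Levi-Civita connection. Their positive result uses the quadratic estimate of Conti et al. (2012), and our bound on local coordinates is a version of that estimate. Our main contribution is the analysis at and below the threshold. Describing a critical failure by a defect built from increments follows the idea of Duchon & Robert (2000) for fluids, and we localize the defect by the commutation argument of Tartar (1990).

The analysis rests on two observations. First, if the tangent plane turns by an angle $\beta$ within a neighborhood, the covariates of the local regression are distorted by $h\beta^2$. This competes with the smoothing bias $h^2$ when $\beta\approx h^{1/2}$. Second, the distortion differs between overlapping neighborhoods, so a global function can absorb only part of it. The remainder penalizes the regression slope.

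## 2. Preliminaries

### 2.1 Assumptions

Let $\Omega\subset\mathbb R^m$, $m\ge2$, be a bounded, connected Lipschitz domain of unit volume. Let $\psi$ be a $C^1$ map from a neighborhood of $\bar\Omega$ to $\mathbb R^d$ that satisfies $D\psi^TD\psi=I$ and is injective on $\bar\Omega$. The data are $\psi(X_1),\dots,\psi(X_n)$, with distinct $X_i\in\Omega$.

We consider sequences of point clouds and bandwidths $h\to0$. We assume that there is a map $y\mapsto y^*$ on $\Omega$ that takes each value $X_i$ on a set of volume $1/n$, with
$$\delta:=\sup_y|y^*-y|=o(h).\tag{1}$$
For independent uniform points, almost surely one can take $\delta=O((\log n)^{3/4}n^{-1/2})$ if $m=2$ and $\delta=O((\log n/n)^{1/m})$ if $m\ge3$ (García Trillos & Slepčev, 2015). Thus $nh^m/(\log n)^{3/2}\to\infty$ suffices.

We write $u^*(y)=u(y^*)$ and identify vectors in $\mathbb R^n$ with step functions of this form. The $L^2$ norm is $\|\cdot\|$, and matrices carry the Frobenius norm. Constants $c,C>0$ do not depend on $h$, which is always taken sufficiently small.

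### 2.2 The LTSA penalty

Let $\mathcal N_x=\{y\in\Omega:|\psi(y^*)-\psi(x^*)|<h\}$. Let the columns of $V_x$ be the top $m$ principal directions of the mean-centered data in this neighborhood. With $\|f\|_x^2=|B(0,h)|^{-1}\int_{\mathcal N_x}f^2$, put
$$r_f(x)=h^{-2}\min_{a,b}\|f-a-b\cdot V_x^T\psi^*\|_x,\qquad E_h(f)=\int_\Omega r_f^2 .$$
Up to a scalar, $E_h$ is the quadratic form of the LTSA matrix $\sum_iQ_i^{LTSA}$. Its eigenvalues relative to $\|f\|^2$ are $0=\lambda_1\le\lambda_2\le\cdots$.

We say that $E_h$ *converges spectrally* to a form $E$ if each eigenvalue converges to the corresponding eigenvalue of $E$, and orthonormal eigenvectors are precompact in $L^2$ with corresponding eigenfunctions of $E$ as their limit points.

### 2.3 Local coordinates

We measure roughness at scale $h$ by
$$\beta_h(x)=\sup_{|y-x|\le3h}|D\psi(y)-D\psi(x)|,\qquad \kappa_h=\beta_h^2/h .$$
Fix $m<p<\infty$. We call $\psi$ *critical* if $\|\kappa_h\|_{L^p(\Omega)}$ is bounded over all small $h>0$. This class contains every $C^{1,1/2}$ embedding.

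Let $B$ be the unit ball with the uniform probability measure. Let $Q$ be the projection of $L^2(B)$ onto the orthogonal complement $\mathbb H$ of the affine functions. The rescaled residual of a local linear regression is
$$\mathcal D_hF(x)=h^{-2}Q[F(x+h\,\cdot)]\in\mathbb H .$$
Let $A_h(x)$ be the least squares slope of $\psi$ on $B(x,h)$. Integration by parts gives $A_h(x)=\int\rho(s)D\psi(x+hs)\,ds$, where $\rho$ is the probability density proportional to $(1-|s|^2)_+$. The distortion of the local coordinates is described by
$$e_h(x)=h^{-2}Q[A_h(x)^T\psi(x+h\,\cdot)]\in\mathbb H^m .$$
This field does not depend on the sample. Appendix A shows that $|e_h|\le C\kappa_h$.

## 3. Analysis of LTSA

Proofs of the theorems are given in the appendices.

### 3.1 Recovery of the coordinates

**Theorem 1.** *If $\|\kappa_h\|_{L^p}\to0$, every unit vector in the span of the first $m+1$ eigenvectors is within $C\|\kappa_h\|_{L^p}$ of $\ell^*$ for some affine $\ell$. For $\psi\in C^{1,\alpha}$ with $\alpha>1/2$, this error is $O(h^{2\alpha-1})$.*

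### 3.2 Convergence to a plate under tension

Let $\psi$ be critical. Along a subsequence, $e_h\rightharpoonup\bar e$ in $L^p$. Put $\tilde e_h=(e_h-\bar e)1_\Omega$. Let $P_h$ be the orthogonal projection of $L^2(\mathbb R^m;\mathbb H)$ onto the closure of $\mathcal D_h(L^2(\mathbb R^m))$. It extracts the part of a distortion that a global function can absorb. A *tension* of $\psi$ is a symmetric matrix field $T$ such that, along such a sequence of bandwidths,
$$\int b^TTb=\|b\cdot\bar e\|^2+\lim_h\|(I-P_h)(b\cdot\tilde e_h)\|^2\quad\text{for all }b\in C_c^\infty(\Omega;\mathbb R^m).\tag{2}$$

**Theorem 2.** *Let $\psi$ be critical. Every sequence of bandwidths has a subsequence that defines a tension $T\succeq0$ in $L^{p/2}(\Omega)$. Along it, for any point clouds satisfying (1), $E_h$ converges spectrally to the form*
$$E_T(f)=\frac1{2(m+2)(m+4)}\int_\Omega\Big(|\nabla^2f|^2-\frac{(\Delta f)^2}{m+2}\Big)+\int_\Omega\nabla f^TT\,\nabla f$$
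*on $H^2(\Omega)$.*

The first term is the plate energy that a Taylor expansion predicts on a smooth manifold. The second is a penalty of the kind produced by a graph Laplacian. Thus a single method mixes two of the classes distinguished by Ting & Jordan.

### 3.3 Tension and quadratic variation

Definition (2) involves a nonlocal projection, but there is a simple test for whether the tension vanishes. Let
$$\omega_h(x)=\frac1{h|B|}\int_B|D\psi(x+hz)-D\psi(x)|^2\,dz .$$
We say that $D\psi$ has *zero quadratic variation* if $\int_\Omega\omega_h\to0$ as $h\to0$.

**Theorem 3.** *For critical $\psi$, the following are equivalent.*

*(a) $D\psi$ has zero quadratic variation.*

*(b) Every tension of $\psi$ is zero.*

*(c) $\lambda_{m+1}\to0$ for every sequence of point clouds and bandwidths satisfying (1).*

The main step is that (b) implies (a). We express $\bar e$ through the mean squared increments of $D\psi$. If $\bar e$ vanishes at every multiple of the bandwidth, these increments have a mean value property at the origin, which forces them to vanish.

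## 4. Rough Swiss rolls

A *roll* is an embedding into $\mathbb R^{m+1}$ of the form
$$\psi(x)=(\gamma(x_1),x_2,\dots,x_m),\qquad\gamma'=(\cos\theta,\sin\theta).$$
It is isometric for every continuous angle $\theta$. Let $\theta_0\in C^1$ be the angle of an embedded arc, such as the usual spiral. Uniformly small perturbations of $\theta_0$ preserve injectivity.

On a roll, the last $m-1$ components of $A_h^T\psi(y)$ are $y_2,\dots,y_m$. Hence $e_h^k=0$ for $k\ge2$, and any tension has the form $\mathrm{diag}(t(x),0,\dots,0)$.

If $t\ge c>0$, then *$x_1$ is not a finite combination of eigenfunctions of $E_T$*. Otherwise $|\int_\Omega t\,\partial_1\phi|\le C\|\phi\|$ for all $\phi\in C_c^\infty(\mathbb R^m)$, so $\partial_1(t1_\Omega)\in L^2(\mathbb R^m)$. Then $t1_\Omega$ has a continuous version on almost every line in the $x_1$ direction. This is impossible on lines that meet $\Omega$, since it omits the values in $(0,c)$.

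### 4.1 The Brownian roll

Let $\theta=\theta_0+\sigma W$, where $W$ is a two-sided Brownian motion and $\sigma>0$. The cross-section is a planar worm-like chain, the standard model of a thermally fluctuating elastic curve. The roll is injective with probability tending to one as $\sigma\to0$.

**Theorem 4.** *There is a constant $\tau_m>0$, depending only on $m$, with the following property. Almost surely on the event that $\psi$ is injective, $\psi$ is critical. Every sequence of bandwidths has a subsequence along which, almost surely on this event, Theorem 2 holds with*
$$T=\mathrm{diag}(\tau_m\sigma^4,0,\dots,0).$$

In particular, on this event the eigenvalues converge in probability along the whole sequence. The limit depends neither on $\theta_0$ nor on the Brownian path.

### 4.2 Weierstrass rolls

Suppose now that on all sufficiently short intervals $I$,
$$c|I|^\alpha\le\operatorname{osc}_I\theta\le C|I|^\alpha.\tag{3}$$
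This holds for $\theta(t)=\theta_0(t)+\sigma\sum_{j\ge1}N^{-j\alpha}\sin(N^jt)$ with $N$ large (Falconer, 1990, Example 11.3). Since $\sigma>0$ is arbitrary, these rolls can be as close as we like in $C^1$ to the usual one.

**Theorem 5.** *Assume (3) with $1/3<\alpha\le1/2$, and let $\delta=o(h^{2-2\alpha})$.*

*(a) If $\alpha=1/2$, every tension has $t\ge c>0$. For each fixed $j$, the distance from $x_1$ to the span of the first $j$ eigenvectors stays bounded away from zero.*

*(b) If $\alpha<1/2$, then for each fixed $j$ the $j$th unit eigenvectors are precompact in $L^2$, and every limit point $f$ satisfies $\partial_1f=0$.*

Part (a) shows that the exponent in Theorem 1 is sharp, including the endpoint. No choice of bandwidths satisfying (1) avoids the failure.

### 4.3 Comparison with Laplacian Eigenmaps

For every $C^1$ embedding, the neighborhood graph lies between the Euclidean graphs on $X_1,\dots,X_n$ with radii $h$ and $(1+o(1))h$. Take independent uniform points with $nh^m/(\log n)^{3/2}\to\infty$. The rescaled Laplacian forms of both Euclidean graphs then $\Gamma$-converge, with compactness, to the same multiple of $\int_\Omega|\nabla f|^2$ (García Trillos & Slepčev, 2018). So does the form between them. Laplacian Eigenmaps therefore converges to the Neumann eigenfunctions regardless of roughness.

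Consider a rectangle with $0<x_1<a$, rolled as in Theorem 5(b). A fixed number of Laplacian eigenvectors recovers $\cos(\pi x_1/a)$, which determines $x_1$. Each LTSA eigenvector of fixed index is asymptotically uncorrelated with every function of $x_1$. The ranking of the two methods is reversed, although an isometric chart exists.

## 5. Discussion

An isometric chart does not by itself give LTSA its advantage. Within the critical class, the additional condition that keeps the coordinates in the limiting null space is zero quadratic variation.

We have treated uniform sampling and ball neighborhoods. The constant $\tau_m$ is given as an expectation in Appendix D, and we have not evaluated it in closed form. The restriction $\alpha>1/3$ in Theorem 5 keeps cubic errors in the local coordinates negligible, and we make no claim about rougher rolls. Other methods that regress on local PCA coordinates inherit the distortion $e_h$, but their smoothers may absorb a different part of it.

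# Appendices

## A. Local coordinates and recovery

Write $\beta=\beta_h(x)$, $\kappa=\kappa_h(x)$ and $\Omega_h=\{x:B(x,2h)\subset\Omega\}$. Define $q$ by $1/p+1/q=1/2$. Since $p>m$, the space $H^2(\Omega)$ embeds compactly in $W^{1,q}(\Omega)$.

Integrating along a segment gives $(1-\beta^2/2)|y-x|\le|\psi(y)-\psi(x)|\le|y-x|$ for $|y-x|\le3h$. By injectivity and uniform continuity of $D\psi$, more distant points are not neighbors. Hence
$$\Omega\cap B(x,(1-\eta)h)\subset\mathcal N_x\subset B(x,(1+\eta)h),\qquad\eta=C(\delta/h+\|\beta_h\|_\infty^2)\to0 .$$
Since $\Omega$ is Lipschitz, $\Omega\cap B(x,h/10)$ contains a ball of radius $ch$. So for affine $\ell$,
$$|\ell(x)|^2+h^2|\nabla\ell|^2\le Ch^{-m}\int_{\Omega\cap B(x,h/10)}(\ell^*)^2.\tag{4}$$

**Lemma 1.** *(a) For $x\in\Omega$, the chart $V_x^T\psi(y)$ is an invertible affine function of $y+h^2\varepsilon_x(y)$, where $|\varepsilon_x|\le C\kappa$ on $B(x,2h)$.*

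*(b) Uniformly on $\Omega_h$, we have $|Q[\varepsilon_x^*(x+h\,\cdot)]-e_h(x)|\le o(1)\kappa$.*

*(c) We have $|e_h|+h|\nabla e_h|\le C\kappa$ and $|e_h|^2\le C\kappa\,\omega_h$.*

*Proof.* Put $J=D\psi(x)$ and $\psi(y)=\psi(x)+J(y-x)+w(y)$. On $B(x,2h)$ we have $|Dw|\le\beta$ and $|w|\le2h\beta$. Isometry gives
$$J^TDw+Dw^TJ=-Dw^TDw .$$
Apply Korn's inequality in $L^{2m}$ on this ball. It yields a skew matrix $O$ with $|O|\le C\beta$ such that $s(y)=J^Tw(y)-O(y-x)$ has gradient at most $C\beta^2$ in the averaged $L^{2m}$ norm. Morrey's inequality then gives
$$|s(y)-s(y')|\le C\beta^2h^{1/2}|y-y'|^{1/2},\qquad s(x)=0 .$$
For any matrix $A$ with $|A-J|\le C\beta$,
$$A^T\psi(y)=A^T\psi(x)+M(y-x)+s(y)+(A-J)^Tw(y),\tag{5}$$
where $M=A^TJ+O$ satisfies $|M-I|\le C\beta$.

Let $\tilde A$ be the least squares slope of $\psi^*$ against $y^*$ on $\mathcal N_x$. By (4), $|\tilde A-J|\le C\beta$. The local covariance is $\tilde A\Sigma\tilde A^T+O(h^2\beta^2)$, where $\Sigma\succeq ch^2I$ is the covariance of $y^*$. By the Davis–Kahan theorem, $A=V_xV_x^T\tilde A$ differs from $\tilde A$ by $O(\beta^2)$. Using this $A$ in (5) proves (a), with
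$$h^2\varepsilon_x=M^{-1}\big(s+(A-J)^Tw\big).$$

The matrices $\tilde A-J$ and $A_h-J$ are the discrete and continuous least squares slopes of $w$. On $\Omega_h$ they differ by $O(\eta\beta)$, so
$$|A-A_h|\le C(\eta+\beta)\beta.\tag{6}$$
By (5), $e_h=h^{-2}Q[(s+(A_h-J)^Tw)(x+h\,\cdot)]$. The bounds on $s$ and $w$ now give (b), with factor $C(\eta^{1/2}+\beta)$, and also $|e_h|\le C\kappa$.

Next,
$$h^2\partial_je_h=(\partial_jA_h)^TQ[w(x+h\,\cdot)]+Q[A_h^T\partial_j\psi(x+h\,\cdot)].$$
The first term is $O(\beta^2)$ because $|\nabla A_h|\le C\beta/h$. The second is $O(\beta^2)$ by differentiating (5) in $y$. Finally, the $L^2$ inequalities of Korn and Poincaré on $B(x,h)$, applied to $J^Tw+(A_h-J)^Tw$, give
$$|e_h|^2\le Ch^{-m-2}\int_{B(x,h)}|Dw|^4\le C\kappa\,\omega_h.\qquad\blacksquare$$

Let $r_f^0$ be defined as $r_f$, with the true coordinates $y^*$ as covariates. For a smooth function $u$, let $\ell_x$ be its first-order Taylor polynomial at $x$.

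**Lemma 2.** *Every vector can be written as $f=u^*+h^2\chi$ with $u\in C^\infty(\bar\Omega)$. There is a function $g$ with $\|g\|\le C\|r_f^0\|$ such that*
$$|\nabla^2u|+h^{-2}|u-\ell_x|\le g(x)\ \text{ on }\Omega\cap B(x,2h),\qquad\|\chi\|_x\le g(x),\qquad\|\chi\|\le\|g\|.\tag{7}$$

*Proof.* Take a maximal $h/100$-separated set $\{o_k\}\subset\Omega$. Choose $x_k\in\Omega\cap B(o_k,h/200)$ where $(r_f^0)^2$ is at most its average over that set. Then $\sum_kh^mr_f^0(x_k)^2\le C\|r_f^0\|^2$. Let $l_k$ be the affine fit at $x_k$. If $|x_k-x_j|\le h/2$, then (4) gives
$$|(l_k-l_j)(x_k)|+h|\nabla(l_k-l_j)|\le Ch^2\big(r_f^0(x_k)+r_f^0(x_j)\big).$$
Two points of a Lipschitz domain are joined within it by a path of length at most $C$ times their distance. So any two $x_k$ in $B(x,3h)$ are joined by boundedly many such steps inside $B(x,Ch)$. Their fits agree on $B(x,3h)$ to within $Ch^2g_0(x)$, where $g_0(x)=\sum_{|x_k-x|\le Ch}r_f^0(x_k)$.

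Take a partition of unity $\phi_k$ on $\bar\Omega$, subordinate to the balls $B(x_k,h/10)$, with $|\nabla^j\phi_k|\le Ch^{-j}$ for $j\le2$. Put $u=\sum\phi_kl_k$. The identities
$$u-l_j=\sum_k\phi_k(l_k-l_j),\qquad f-u^*=\sum_k\phi_k^*(f-l_k^*)$$
give (7) with $g=Cg_0$. ∎

By (7), $\|f-u\|\le h\|\nabla u\|+2h^2\|g\|$. Combining this with $\|\nabla u\|\le C(\|u\|+\|\nabla^2u\|)$ gives
$$\|u\|_{H^2}+h^{-1}\|f-u\|\le C(\|f\|+\|g\|).\tag{8}$$

By Lemma 1(a), $r_f(x)$ is the $\|\cdot\|_x$ distance of
$$R_x=h^{-2}(u-\ell_x)^*+\chi-\nabla u(x)\cdot\varepsilon_x^*\tag{9}$$
from the span of $1$ and the components of $(y^*-x)/h+h\varepsilon_x^*$. Setting $\varepsilon_x=0$ gives $r_f^0(x)$. The covariates are well conditioned by (4), and $h|\varepsilon_x|\le C\beta^2$. Therefore
$$|r_f(x)-r_f^0(x)|\le\|\nabla u(x)\cdot\varepsilon_x^*\|_x+C\beta^2g(x).\tag{10}$$
It follows that $\|g\|\le C(\|r_f\|+\|\kappa_h\|_{L^p}\|\nabla u\|_{L^q})$. The compact embedding gives $\|\nabla u\|_{L^q}\le\epsilon\|u\|_{H^2}+C_\epsilon\|u\|$ for every $\epsilon>0$. If $\|\kappa_h\|_{L^p}$ is bounded, we can use (8) and absorb the terms in $g$ to obtain
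$$\|g\|\le C\big(E_h(f)^{1/2}+\|\kappa_h\|_{L^p}\|f\|\big).\tag{11}$$

**Proof of Theorem 1.** For affine $\ell$, Lemma 1(a) gives $r_{\ell^*}\le C\kappa|\nabla\ell|$. Hence $\lambda_{m+1}\le C\|\kappa_h\|_{L^p}^2$. For a unit vector $f$ in the stated span, (11) gives $\|g\|\le C\|\kappa_h\|_{L^p}$. By Poincaré's inequality there is an affine $\ell$ with $\|u-\ell\|_{H^1}\le C\|g\|$. By (7),
$$|(u-\ell)^*-(u-\ell)|\le h|\nabla(u-\ell)|+h^2g .$$
Thus $\|f-\ell^*\|\le C\|g\|$. ∎

## B. Convergence to a plate under tension

This appendix proves Theorem 2. Pass to a subsequence with $e_h\rightharpoonup\bar e$.

### B.1 The mean distortion

Fix $\phi\in C_c^\infty(\Omega)$ and write $\psi_t=\psi(\cdot+ht)$. Define the matrices
$$C_h(t)=\frac1h\int\phi\,(D\psi^TD\psi_t-I),\qquad S_h(t)=\frac1h\int\phi\,(D\psi_t-D\psi)^T(D\psi_t-D\psi).$$
Isometry gives $S_h=-C_h-C_h^T$. In the antisymmetric part of $C_h$ we may replace $\psi_t$ by $\psi_t-\psi$. Integration by parts, justified by smooth approximation, gives
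$$C_h^{kj}-C_h^{jk}=-\int(\partial_j\phi\,\partial_k\psi-\partial_k\phi\,\partial_j\psi)\cdot\frac{\psi_t-\psi}h\ \longrightarrow\ -\int(t_k\partial_j\phi-t_j\partial_k\phi)=0 .$$
So $C_h=-S_h/2+o(1)$, locally uniformly in $t$.

Criticality gives $\|D\psi_t-D\psi_{t'}\|_{L^2(\operatorname{supp}\phi)}\le C(h|t-t'|)^{1/2}$ for bounded $t,t'$. By Arzelà–Ascoli, $S_h\to S$ locally uniformly along a further subsequence, with $S$ continuous and $S(0)=0$.

Shifting $\phi$ by $O(h)$ changes $C_h$ and $S_h$ by $o(1)$, because $D\psi$ is uniformly continuous. This has two consequences. First, $S$ is even. Second, the map
$$z\mapsto h^{-2}\int\phi(x)A_h(x)^T\psi(x+hz)\,dx$$
has Jacobian $h^{-1}(\int\phi)I+\rho*C_h+o(1)$, uniformly on $B$. Applying $Q$ and passing to the limit gives
$$\int\phi\,\bar e=Q\Phi,\qquad D\Phi=-\tfrac12\,\rho*S\ \text{ on }B,\qquad\Phi(0)=0.\tag{12}$$
In particular $\Phi$ is odd. Since $\phi$ is arbitrary, $\bar e(x)$ is an odd function on $B$ for almost every $x$.

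For $f\in H^2$, put $\mathcal D_0f=Q[\frac12z^T\nabla^2f\,z]$, which is even. Then $Y=\mathcal D_0f-\nabla f\cdot\bar e$ satisfies
$$|Y|^2=|\mathcal D_0f|^2+|\nabla f\cdot\bar e|^2.\tag{13}$$
The second and fourth moments of the ball show that $\|\mathcal D_0f\|^2$ is the first term of $E_T(f)$.

### B.2 Existence of the tension

The operator $\mathcal D_h$ has Fourier symbol $h^{-2}v(h\xi)$, where $v(\zeta)=Q[e^{i\zeta\cdot z}]$. This vector is nonzero for $\zeta\ne0$. Taylor expansion at zero and the Riemann–Lebesgue lemma give
$$|v(\zeta)|\asymp\min(|\zeta|^2,1),\qquad|\nabla v(\zeta)|\le C\min(|\zeta|,1).$$
Thus $P_h$ has symbol $P(h\xi)$, the projection onto $v(h\xi)$, and $\|\nabla P(\zeta)\|\le C(1+1/|\zeta|)$.

Suppose $Z_h\rightharpoonup0$ in $L^2(\mathbb R^m;\mathbb H)$, with support in $\bar\Omega$, and $\hat Z_h\to0$ locally in $L^2$. For $\phi\in C_c^\infty(\mathbb R^m)$,
$$\|P_h(\phi Z_h)-\phi P_hZ_h\|\le C\int|\hat\phi(k)|\,\big\|\big(P(h\xi+hk)-P(h\xi)\big)\hat Z_h(\xi)\big\|_{L^2_\xi}\,dk\to0.\tag{14}$$
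Indeed, for $|\xi|\ge\Lambda\ge2|k|$ the symbols differ by at most $C|k|(h+1/\Lambda)$, and the remaining frequencies contribute $o(1)$. Dominated convergence in $k$ finishes the argument.

These hypotheses hold for $Z_h=b\cdot\tilde e_h$ whenever $b\in L^q$. To see this, note that the proof of Lemma 1 bounds $e_h(x)$ by $C\kappa$ in $H^1(B)$, which is compact in $L^2(B)$. So for each $\xi$ the weakly null sequence $\hat Z_h(\xi)$ tends to zero in norm, and it is bounded uniformly in $\xi$.

Put $G_h^k=(I-P_h)\tilde e_h^k$. Along a subsequence, $\langle G_h^k,G_h^l\rangle dx$ converges vaguely to a positive semidefinite matrix of measures $T_1$. By (14),
$$\|(I-P_h)(b\cdot\tilde e_h)\|^2\to\int b^TT_1b\tag{15}$$
for $b\in C_c^\infty(\mathbb R^m;\mathbb R^m)$. The left side is at most $C\|b\|_{L^q(\Omega)}^2$. Hence $T_1\in L^{p/2}(\Omega)$, and (15) extends to all $b\in L^q$. The field $T^{kl}=\langle\bar e^k,\bar e^l\rangle+T_1^{kl}$ satisfies (2).

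### B.3 Linearization

Suppose $f_h=u_h^*+h^2\chi_h$ satisfies (7) with $\|g_h\|$ bounded, and $u_h\rightharpoonup f$ in $H^2$. Put $U_h=u_h-f+h^2\chi_h$. We claim that
$$r_{f_h}=\big|\mathcal D_hf+\mathcal D_hU_h-\nabla f\cdot e_h\big|+o(1)\quad\text{in }L^2(\Omega_h).\tag{16}$$

Start from (9). The terms of $R_x$ other than $\chi_h$ are bounded by $C(g_h+\kappa|\nabla u_h|)(x)$, which is bounded in $L^2$. We make four replacements.

1. Replace the covariates by $(y-x)/h$. They change by $o(1)$ uniformly, and the regression coefficients are $O(\|R_x\|_x)$.
2. Replace $\mathcal N_x$ by $B(x,h)$. The sets differ within a shell of relative volume $O(\eta)$. This controls the bounded terms and the fitted functions. By Fubini's theorem, the shell contributes $O(\eta^{1/2}\|\chi_h\|)$ for $\chi_h$.
3. Replace $(u_h-\ell_x)^*$ by $u_h-\ell_x$. By (7), this costs $O(\eta g_h)$.
4. Apply Lemma 1(b), and replace $\nabla u_h$ by its $L^q$ limit $\nabla f$.

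Each costs $o(1)$ in $L^2$, which proves (16).

We also need, for $\phi\in C_c^\infty(\Omega)$,
$$\|\mathcal D_h(\phi U_h)-\phi\mathcal D_hU_h\|\to0.\tag{17}$$
The difference at $x$ is $\mathcal D_h$ applied to $(\phi-\phi(x))U_h$. The term $h^2\chi_h$ contributes $O(h)$. Poincaré's inequality gives $|\mathcal D_hF(x)|^2\le Ch^{-m}\int_{B(x,h)}|\nabla^2F|^2$. So the term $u_h-f$ contributes $O(h\|u_h-f\|_{H^2}+\|u_h-f\|_{H^1})=o(1)$. The same inequality and density give $\mathcal D_hf\to\mathcal D_0f$ locally in $L^2$.

### B.4 Compactness and lower bound

Let $\|f_h\|$ and $E_h(f_h)$ be bounded. By (8) and (11), along a subsequence $u_h\rightharpoonup f$ in $H^2$ and $f_h\to f$ in $L^2$. Let $\phi\in C_c^\infty(\Omega)$ with $0\le\phi\le1$. By (16) and (17),
$$\phi\,r_{f_h}=\Big|\phi Y+\big[\mathcal D_h(\phi U_h)-\phi\nabla f\cdot\tilde e_h\big]\Big|+o(1).$$
The bracket is bounded in $L^2$. It is weakly null, since $\phi U_h\to0$ in $L^2$ and the symbol of $\mathcal D_h$ is $O(|\xi|^2)$. Its norm is at least that of its image under $I-P_h$, which removes the first term. By (13) and (15),
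$$\liminf\int\phi^2r_{f_h}^2\ge\int\phi^2\big(|\mathcal D_0f|^2+\nabla f^TT\nabla f\big).\tag{18}$$
Letting $\phi\uparrow1$ gives $\liminf E_h(f_h)\ge E_T(f)$.

### B.5 Upper bound

Let $f\in C^\infty(\mathbb R^m)$ and $Z_h=\nabla f\cdot\tilde e_h$. Since $h\nabla e_h$ is bounded in $L^2$, the part of $Z_h$ at frequencies above $\Lambda/h$ has norm at most $\epsilon_\Lambda+o(1)$, where $\epsilon_\Lambda\to0$ as $\Lambda\to\infty$. Here we first approximate $1_\Omega\nabla f$ in $L^q$ by fields in $C_c^\infty(\Omega)$. Define a real function $F_h$ by
$$\hat F_h(\xi)=1_{\{1\le|\xi|\le\Lambda/h\}}\,h^2\,\frac{\langle\hat Z_h(\xi),v(h\xi)\rangle}{|v(h\xi)|^2}.$$
Then $\|\mathcal D_hF_h-P_hZ_h\|\le\epsilon_\Lambda+o(1)$. Also $|\xi|^2|\hat F_h|\le C_\Lambda|\hat Z_h|$, so $F_h\rightharpoonup0$ in $H^2$.

With $\phi$ as above, put $u_h=f+\phi F_h$ and $f_h=u_h^*$. Since $F_h$ is band-limited, it is reproduced by convolution with a fixed Schwartz kernel rescaled by $h$. The suprema over $B(x,2h)$ of its derivatives up to order two are therefore bounded in $L^2$. Thus (7) holds with $\chi_h=0$ and $\|g_h\|$ bounded, and $f_h\to f$.

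On $\Omega\setminus\Omega_h$ we have $r_{f_h}\le C(1+\kappa)$, whose $L^2$ norm there tends to zero because $p>2$. On $\Omega_h$, by (16) and (17), $r_{f_h}$ is within $\epsilon_\Lambda+o(1)$ in $L^2$ of
$$|Y-\phi(I-P_h)Z_h-(1-\phi)Z_h| .$$
The middle term is weakly null. So (13) and (15) give
$$\limsup E_h(f_h)^{1/2}\le E_T(f)^{1/2}+\epsilon_\Lambda+C\|1-\phi\|_{L^q(\Omega)} .$$
The form $E_T$ is continuous on $H^2$. By density and a diagonal argument, every $f\in H^2$ is an $L^2$ limit of vectors with $E_h(f_h)\to E_T(f)$.

Since $(\Delta f)^2\le m|\nabla^2f|^2$, the form $E_T+\|\cdot\|^2$ is equivalent to the squared $H^2$ norm. So $E_T$ has discrete spectrum. We have proved compactness and $\Gamma$-convergence of quadratic forms. The min–max principle gives convergence of the eigenvalues. Limits of orthonormal eigenvectors are orthonormal and, by the lower bound and induction, attain the successive minima of $E_T$. ∎

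## C. Tension and quadratic variation

**Proof of Theorem 3.** The null space of $E_T$ consists of affine functions, and it contains all of them exactly when $T=0$. Every sequence of bandwidths admits point clouds satisfying (1). So (b) and (c) are equivalent by Theorem 2.

Assume (a). Since $\omega_h\le\kappa_h$ is bounded in $L^p$ with $p>2$, we have $\omega_h\to0$ in $L^2$. Lemma 1(c) gives $e_h\to0$ in $L^2$, and (b) follows from (2).

Assume (b). Since $|\bar e|^2\le\operatorname{tr}T$, we have $e_h\rightharpoonup0$ as $h\to0$. Fix $\phi\in C_c^\infty(\Omega)$, take any sequence along which $S_h\to S$ as in B.1, and put $s=\operatorname{tr}S$. For $a>0$ we have $S_{ah}(t)=a^{-1}S_h(at)$. Applying (12) to the bandwidths $ah$ shows that $\rho*s(a\,\cdot)$ is constant on $B$.

The distribution $\Delta\rho$ is a positive multiple of the uniform probability measure on $\partial B$ minus that on $B$. The continuous function $(\Delta\rho)*s(a\,\cdot)$ vanishes at the origin. Hence the means of $s$ over the sphere and the ball of radius $a$ agree for every $a$.

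The derivative in $a$ of the ball mean is $m/a$ times the difference of these means. So the ball mean is constant, and equals $s(0)=0$. Therefore
$$\int\phi\,\omega_h=\frac1{|B|}\int_B\operatorname{tr}S_h\to0 .$$
Every sequence of bandwidths has such a subsequence. The $L^p$ bound on $\omega_h$ allows $\phi\uparrow1$, which gives (a). ∎

## D. The Brownian roll

**Proof of Theorem 4.** The variables $h^{-1}\sup_{|s|\le3h}|W(t+s)-W(t)|^2$ have a fixed law with all moments finite. They are independent at distances above $6h$. The integral of their $p$th power over a bounded interval therefore has constant mean and variance $O(h)$. The Borel–Cantelli lemma along dyadic $h$ and monotonicity of $\beta_h$ give criticality almost surely.

From the definition of $e_h$,
$$e_h^1(x)=\frac1hQ\Big[\int_0^{z_1}\!\!\int\rho(s)\cos\big(\theta(x_1+ht)-\theta(x_1+hs_1)\big)\,ds\,dt\Big].$$
Expand the cosine. The constant term is removed by $Q$. The quartic remainder and the terms involving $\theta_0$ tend to zero in mean square. By Brownian scaling, what remains has the law of $\sigma^2\Theta(x_1/h)$, where
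$$\Theta(a)=-\frac12Q\Big[\int_0^{z_1}\!\!\int\rho(s)\big(W(a+t)-W(a+s_1)\big)^2\,ds\,dt\Big].$$
This $\mathbb H$-valued process is stationary, mean-square continuous, and independent at distances above 2. Its mean is
$$\bar\Theta=-\frac12Q\Big[\int_0^{z_1}\!\!\int\rho(s)|t-s_1|\,ds\,dt\Big].$$
The third derivative of $\bar\Theta$ in $z_1$ is minus the first marginal of $\rho$, so $\bar\Theta\ne0$. Finite range of dependence gives $\int\phi\,e_h^1\to\sigma^2\bar\Theta\int\phi$ in probability for each $\phi\in C_c^\infty(\Omega)$.

Write the spectral representation $\Theta(a)-\bar\Theta=\int e^{ias}dZ(s)$. The finite measure $\mu(ds)=\mathbb E|dZ(s)|^2$ has no atoms, because the covariance has compact support. Put $\mathbf s=(s,0,\dots,0)$ and
$$G(a)=\int e^{ias}\big(I-P(\mathbf s)\big)\,dZ(s).$$
This is a stationary, square-integrable functional of the Brownian increments, so it is ergodic. By Plancherel's theorem,
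$$\mathbb E\big\|(I-P_h)\big[\phi\,(\Theta(x_1/h)-\bar\Theta)\big]-\phi\,G(x_1/h)\big\|^2\le C\iint|\hat\phi(k)|^2\|P(\mathbf s+hk)-P(\mathbf s)\|^2\,dk\,\mu(ds).$$
The right side tends to zero, since $P$ is bounded and is continuous away from the origin. The ergodic theorem gives $\|\phi\,G(x_1/h)\|^2\to\mathbb E|G(0)|^2\int\phi^2$ in probability.

Along a subsequence, the resulting limits for $e_h$ hold almost surely for a countable dense family of $\phi$. By criticality they then hold for all $\phi$. Comparing with (2) proves the theorem, with
$$\tau_m=|\bar\Theta|^2+\mathbb E|G(0)|^2>0.\qquad\blacksquare$$

## E. Weierstrass rolls

**Proof of Theorem 5.** Put $K=h^{2\alpha-1}$ and $\epsilon=\eta+h^\alpha$. The hypotheses give $\kappa\le CK$, $K\epsilon\to0$ and $Kh^{1/2}\to0$. For a vector $f$, take $u$ and $g$ from Lemma 2, and put $\Xi=|\nabla u|+g+r_f$.

Write the local fit at $x$ as $a_x+b_x\cdot\psi^*$, where $b_x\in\mathbb R^{m+1}$ lies in the PCA hyperplane. Let $\nu_x$ be the unit normal of that hyperplane. By the proof of Lemma 1, with a suitable sign,
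$$\nu_x=(-\sin\theta(x_1),\cos\theta(x_1),0,\dots,0)+O(h^\alpha).$$
On $\Omega_h$, its last $m-1$ entries are $O(\epsilon h^\alpha)$ by (6).

Comparing the fit with $\ell_x^*$ through (4) gives $|D\psi(x)^Tb_x-\nabla u|\le Ch(g+r_f)+Ch^\alpha|b_x|$. The component of $b_x$ along the true normal is $O(h^\alpha|b_x|)$. Hence
$$b_x=D\psi(x)\nabla u(x)+O(h^\alpha\Xi(x)).\tag{19}$$

*Neighboring slopes agree.* Take a ball $B(o,ch)\subset\Omega\cap B(x,h/10)$. In the tangent and normal frame at $o$, the vector $\psi(o+hz)-\psi(o)$ has coordinates $h(z+O(h^\alpha))$ and $h^{1+\alpha}N(z_1)$, where
$$N(z_1)=h^{-\alpha}\int_0^{z_1}\sin\big(\theta(o_1+hs)-\theta(o_1)\big)\,ds .$$
By (3), these functions are bounded in $C^{1,\alpha}$, and their derivatives have oscillation bounded below on $[-c,c]$. They therefore lie in a compact subset of $C^1$ that contains no affine function. So the Gram matrix of $1,z,N$ on $B(0,c)$ is uniformly positive definite.

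This property survives the uniform $o(1)$ perturbation caused by $y\mapsto y^*$. Thus $a+b\cdot\psi^*$ has root mean square at least $ch^{1+\alpha}|b|$ on the ball. Applying this to the difference of two fits gives
$$|b_x-b_{x'}|\le Ch^{1-\alpha}\big(r_f(x)+r_f(x')\big)\qquad\text{for }|x-x'|\le h/2.\tag{20}$$

*Neighboring normals differ.* Let $L$ be a large fixed integer, and let $x$ have distance more than $(L+2)h$ from $\partial\Omega$. Put $x^i=x+(ih/2,0,\dots,0)$ for $0\le i\le2L$. Then
$$\partial_1\psi(x)\cdot(\nu_{x^i}-\nu_x)=-\sin\big(\theta(x_1^i)-\theta(x_1)\big)+O(h^\alpha),$$
with a constant independent of $L$. By (3), some angle difference here has modulus at least $(cL^\alpha-C)h^\alpha$. Fix $L$ so that the left side has modulus at least $h^\alpha$ for some $i$.

Each slope is orthogonal to its own normal, so
$$b_x\cdot(\nu_{x^i}-\nu_x)=(b_x-b_{x^i})\cdot\nu_{x^i}.$$
By (19) and the bound on the last entries of the normals, the left side has modulus at least $h^\alpha|\partial_1u|-C\epsilon h^\alpha\Xi$. Bound the right side by (20) and multiply by $h^{\alpha-1}$. This gives
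$$K|\partial_1u(x)|\le C\sum_{i=0}^{2L}r_f(x^i)+o(1)\,\Xi(x).\tag{21}$$

*Part (a).* Here $K=1$. By B.5 there are vectors $f_h\to x_1$ with $E_h(f_h)\to\int t$. Let $B'$ be a ball with closure in $\Omega$. Applying (18) outside a slightly larger ball $B''$ shows that $\limsup\int_{B''}r_{f_h}^2\le\int_{B''}t$.

By (8) and (11), the smooth parts of $f_h$ converge to $x_1$ in $H^1$, and $\|\Xi\|$ is bounded. Square (21), integrate over $B'$, let $h\to0$, and shrink $B''$ to $B'$. We obtain $|B'|\le C\int_{B'}t$, so $t\ge c$ almost everywhere. The claim about the span follows by passing to subsequences and using Theorem 2 with the observation at the start of Section 4.

*Part (b).* On a roll, $J^Tw$ has only a first component and its gradient is $O(\beta^2)$. We may therefore take the skew matrix in Lemma 1 to be zero. The formula for $\varepsilon_x$ and (6) then give $|\varepsilon_x^k|\le CK\epsilon=o(1)$ for $k\ge2$ and $x\in\Omega_h$. By (10),
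$$r_f^0\le r_f+CK|\partial_1u|+o(1)\,\Xi\quad\text{on }\Omega_h .$$
On the boundary layer of width $(L+2)h$, use (10) with $|\varepsilon_x|\le CK$. The trace inequality bounds the $L^2$ norm of $K\nabla u$ on this layer by $CKh^{1/2}\|u\|_{H^2}=o(1)\|u\|_{H^2}$. Combine these estimates with (21), (8) and $\|g\|\le C\|r_f^0\|$. After absorbing the $o(1)$ terms,
$$\|g\|+\|u\|_{H^2}+K\|\partial_1u\|\le C\big(E_h(f)^{1/2}+\|f\|\big).\tag{22}$$

For a smooth function $F$ of $x_2,\dots,x_m$, (9) gives $r_{F^*}=O(1)$ on $\Omega_h$ and $r_{F^*}=O(K)$ elsewhere. Hence $E_h(F^*)=O(1+K^2h)=O(1)$. These functions form an infinite-dimensional space, so every $\lambda_j$ is bounded.

Apply (22) to the $j$th unit eigenvectors. By (8) and Rellich's theorem they are precompact in $L^2$. Since $K\to\infty$, every limit point satisfies $\partial_1f=0$. ∎
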